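# Almost Linear Time Lower Bounds for Recurrent Neural Networks Iterating Non-Exceptional Endomorphisms in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an analog network find the state of a dynamical system after $l$ steps in much fewer than $l$ steps? We consider polynomial and rational maps in any number of variables that extend to endomorphisms of projective space of degree at least two. Unless such a map preserves a rational pluricanonical form up to a constant factor, a recurrent network of size $k$ needs time $\Omega(l/(k\log l))$ to compute its $l$th iterate exactly. Time $O(l)$ suffices. The networks may have arbitrary real or complex weights, product units of unlimited order, and any activation functions that piecewise satisfy algebraic differential equations of bounded order and degree. In one variable, the excluded maps are precisely those that can be iterated in constant time.

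## 1 Introduction

Schmitt (2002) showed that real recurrent networks of sigmoidal, linear, and product units with $k$ nodes need time $\Omega(l^{1/4}/k)$ to compute the $l$th iterate of the logistic map $4x(1-x)$, whatever their weights. He pointed to other unit types, complex-valued networks, and approximation as the next cases. Behind these lies a general question: which dynamical systems can an analog computer predict substantially faster than by running them?

The usual methods each cover a part of this question. Degree arguments apply to rational arithmetic (Kung, 1976) and to semialgebraic units (Telgarsky, 2016), but a single product unit has unbounded degree. Counting real zeros (Khovanskii, 1991), which also underlies the VC dimension bounds of Karpinski and Macintyre (1997), gives at best the order $\sqrt l$, and it fails for periodic activation functions and complex weights. Rojas (2002) counts $p$-adic roots instead. This yields $\Omega(l/\log l)$ additions for univariate polynomials with exponentially many roots in a fixed $p$-adic field. Fuchs and Zannier (2012) bound from below the number of terms in an iterate of a univariate rational function.

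Closest to our approach is the theory of differential transcendence. The iterates of a rational function of degree at least two satisfy a common algebraic differential equation only if it is a power, Chebyshev, or Lattès map (Ritt, 1926; Boshernitzan and Rubel, 1986; Becker and Bergweiler, 1995; see also Casale, 2006, and the survey by Fernandes, 2021). These results concern one variable, and they give no rate of growth.

We prove the bound $\Omega(l/(k\log l))$ for every non-exceptional endomorphism of projective space, in every dimension, with a constant depending on the map. The exceptional maps are defined by an explicit equation for the Jacobian determinant, and all of them are postcritically finite. The bound holds for differentially algebraic units of bounded order and degree, over the real and the complex numbers. The map need not be chaotic, or even oscillate, on the inputs considered. When units of degree at least $l$ are admitted, our upper and lower bounds for networks of fixed size agree up to a constant factor. For real networks with o-minimal activation functions, the lower bound extends to approximation with arbitrarily small error.

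## 2 Networks and Dynamical Systems

Let $q\ge1$ and $\Delta\ge2$. A holomorphic function $\sigma$ on a disc has *type* $(q,\Delta)$ if
$$Q(a,\sigma(a),\dots,\sigma^{(q)}(a))=0$$
for some nonzero complex polynomial $Q$ of total degree at most $\Delta$. An *activation function of type* $(q,\Delta)$ is a function $\mathbb C\to\mathbb C$ whose graph is covered by countably many graphs of such functions. Partial functions, in particular real ones, are extended by $0$. The identity, the standard sigmoid, the Gaussian, $\exp$, $\log$, $\sin$, the rectifier, and the threshold and floor functions all have type $(1,2)$.

A *recurrent network of size $k$ and type* $(q,\Delta)$ has input nodes $x_1,\dots,x_n$, which stay constant, and computation nodes $y_1,\dots,y_k$ with fixed initial values. Each computation node follows one of the rules
$$y_i(t+1)=\sigma_i\big(P_i(y(t),x)\big),\qquad y_i(t+1)=\prod_j y_j(t)^{w_{ij}}\prod_j x_j^{v_{ij}} .$$
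Here $\sigma_i$ is an activation function of type $(q,\Delta)$, and $P_i$ is a polynomial of degree at most $\Delta$. All coefficients and exponents are arbitrary complex numbers. A product unit may use any branches of the powers. It omits factors with exponent $0$, and it outputs $0$ if a remaining base vanishes. The networks of Schmitt (2002) have type $(1,2)$.

A network is *correct* for a map $F$ at $x$ within time $t$ if each coordinate of $F(x)$ appears at some computation node at some time not exceeding $t$. It *computes $F$ in time $t$* if it is correct on a set of positive outer Lebesgue measure in $\mathbb R^n$ or in $\mathbb C^n$. This weak requirement strengthens the lower bounds. The networks in our upper bounds are correct outside a proper algebraic set.

An *endomorphism of degree $d$* is a map $\phi=(p_1/p_0,\dots,p_n/p_0)$, where the $p_i$ are polynomials of degree at most $d$ whose homogenizations in degree $d$ have no common zero in $\mathbb P^n$. Every nonconstant rational function of one variable is an endomorphism. So is every polynomial map of degree $d$ whose parts of degree $d$ vanish simultaneously only at the origin. Throughout, $\phi$ has degree $d\ge2$, its $l$th iterate is $\phi^l$, and $JF$ is the Jacobian determinant of $F$. We call $\phi$ *exceptional* if
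$$(J\phi)^\nu\cdot(R\circ\phi)=cR \tag{1}$$
for some integer $\nu\ge1$, constant $c\neq0$, and rational function $R\ne0$. In other words, $\phi$ multiplies the form $R\,(dx_1\wedge\dots\wedge dx_n)^\nu$ by a constant.

Our main tool counts independent polynomials in the derivatives of $\log JF$. Fix $r\ge1$. If $JF\not\equiv0$, let $\kappa F(x)$ be the Taylor polynomial of order $r$ in $\zeta=(\zeta_1,\dots,\zeta_n)$ of
$$\log\big(JF(x+\zeta)/JF(x)\big).$$
We write such polynomials as $s=\sum_{1\le|\alpha|\le r}s_\alpha\zeta^\alpha$. They form a space $\mathbb C^M$ with $M+1\le(r+1)^n$. Let $\beta(F;r,D)$ be the dimension over $\mathbb C$ of the space of functions $P(\kappa F)$, where $P\in\mathbb C[s]$ has degree at most $D$. In estimates, logarithms are to base 2.

**Proposition 1.** *For every non-exceptional endomorphism $\phi$ there is a constant $C$ with the following property. If $D\ge(r+1)^{2n+2}$ and $\beta(\phi^l;r,D)\le D^{3r/4}$, then $l\le Cr\log D$.*

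The proof occupies Section 4.

## 3 Upper and Lower Bounds on Computing Time

We begin with the upper bounds.

**Lemma 2.** *Let $\phi$ be an endomorphism.*

*(a) If $\Delta\ge d$ and $m=\lfloor\log_d\Delta\rfloor$, a network of size $3n+3$ and type $(1,\Delta)$ computes $\phi^l$ in time $\lfloor l/m\rfloor+3$.*

*(b) If $n=1$ and $\phi$ is exceptional, every $\phi^l$ is computed in time 2 by a network of size 2 whose activation functions depend only on $\phi$.*

*Proof.* (a) As in Schmitt (2002), one node starts at 1 and is 0 afterwards. It loads $(1,x)$ into $n+1$ nodes that start at 0 and apply the homogeneous form of $\phi^m$ at every step. Another $n+1$ nodes apply the homogeneous form of $\phi^{l\bmod m}$ to these values, and $n$ product units form the quotients.

(b) By Lemma 7(a) below, $\phi\circ\Theta=\Theta\circ L$, where $L$ is affine and $\Theta$ is a nonconstant elliptic function or rational function of an exponential. Such a $\Theta$ satisfies an equation $Q(\Theta,\Theta')=0$ and omits at most two values. Hence $\Theta$ and any right inverse $\sigma$ of $\Theta$ are activation functions of some type $(1,\Delta)$. For all but finitely many $x$ we have $\phi^l(x)=\Theta(L^l(\sigma(x)))$. □

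Taking $m=1$ and evaluating monomials by product units, we obtain a single network of linear and product units that computes every $\phi^l$ in time $O(l)$.

The map $4x(1-x)$ is exceptional. Its $l$th iterate is
$$\tfrac12-\tfrac14\big(z_+^{2^l}+z_-^{2^l}\big),\qquad z_\pm=1-2x\pm2x^{1/2}(x-1)^{1/2},$$
which seven linear and product units compute in five steps. Thus the bound $\Omega(l^{1/4}/k)$ fails for complex-valued networks whose weights depend on $l$.

For the lower bound we first treat computations without branching. A *chain* of length $S$ and type $(q,\Delta)$ is a sequence of holomorphic functions $z_j=\sigma_j(a_j)$, $1\le j\le S$, on a connected open subset of $\mathbb C^n$. Here $\sigma_j$ is holomorphic of type $(q,\Delta)$, and $a_j$ is a polynomial of degree at most $\Delta$ in $x,z_1,\dots,z_{j-1}$.

**Lemma 3.** *Suppose that $JF\not\equiv0$ and that all coordinates of $F$ occur in such a chain. Then $\beta(F;r,D)\le D^{3r/4}$ for*
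$$r=2\big((q+3)S+n+1\big),\qquad D=\Delta^2(r+1)^{2n+6}.$$

*Proof.* Members with constant $a_j$ are constants and can be removed. For each remaining $\sigma=\sigma_j$, choose an equation $Q$ of order at most $q$ and least total degree. Let $\sigma^{(i)}$ be the highest derivative occurring in $Q$, and put $Q_*=\partial Q/\partial\sigma^{(i)}$. By minimality, $Q_*$ does not vanish identically on $\sigma$. Consider the list
$$a,\ \sigma,\ \dots,\ \sigma^{(i)},\ 1/Q_* .$$
Differentiating $Q=0$ expresses $\sigma^{(i+1)}$ as a polynomial of degree at most $\Delta+1$ in this list. So the derivative of each member is a polynomial of degree at most $2\Delta+1$ in the list.

Substitute $a=a_j$. By the chain rule and induction, every first partial derivative of a member of the $j$th list is a polynomial of degree at most $3\Delta j$ in $x$ and the first $j$ lists.

Together with $x_1,\dots,x_n$ and $1/JF$, the lists contain at most $r/2$ meromorphic functions. In these, $JF$ has degree at most $3n\Delta S$. A partial differentiation therefore raises degrees by at most $3(n+2)\Delta S\le\Delta r^2$, and the first derivatives of $\log JF$ have at most this degree. Hence the coordinates of $\kappa F$ have degree at most $\Delta r^3$. Counting monomials gives
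$$\beta(F;r,D)\le(\Delta r^3D+1)^{r/2}\le D^{3r/4}.\qquad\square$$

**Theorem 4.** *For every non-exceptional endomorphism $\phi$ there is a constant $c>0$ such that every recurrent network of size $k$ and type $(q,\Delta)$ that computes $\phi^l$ in time $t$ satisfies*
$$kt\ \ge\ \frac{c\,l}{q\log(l\Delta)}. \tag{2}$$
*The weights and activation functions may depend on $l$. The same bound holds for the number of nodes of a feedforward network.*

*Proof.* We extract a chain from the network and compare Lemma 3 with Proposition 1. Unfold the network into a feedforward network with $kt$ nodes. For each input at which it is correct, record:

- the nodes carrying the outputs;
- for each activation function, one of its countably many holomorphic pieces that yields the value taken;
- which node values and inputs are zero, and for each of the others a rational disc containing it but not 0, together with a branch of the logarithm on that disc;
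- the multiples of $2\pi i$ by which the logarithms used in product units differ from these branches.

There are countably many records, so one of them is shared by a set $X$ of positive outer measure. Choose $x^0\in X$ such that every neighborhood of $x^0$ meets $X$ in positive outer measure.

Near $x^0$ the record defines a chain of length at most $2kt+n$. It consists of the node values and the recorded logarithms, each product unit being a constant or the exponential of an affine function of these logarithms. Its outputs agree with $\phi^l$ on $X$ near $x^0$, and hence identically. Lemma 3 and Proposition 1 give $l=O(qkt\log(qkt\Delta))$. This implies (2) if $qkt\le l$. Otherwise (2) holds for any $c\le1$. The feedforward case needs no unfolding. □

In particular, computing $\phi^l$ takes $\Omega(l/\log l)$ additions even if complex constants, multiplications, divisions, and root extractions are free. Combining the theorem with Lemma 2 gives two sharp statements.

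**Corollary 5.** *(a) Let $\phi$ be non-exceptional, and fix $q$ and $k\ge3n+3$. For $\Delta\ge\max(l,d)$, the least time in which a network of size $k$ and type $(q,\Delta)$ computes $\phi^l$ is $\Theta(1+l/\log\Delta)$.*

*(b) For $n=1$, networks of bounded size and type compute all iterates of $\phi$ in bounded time if and only if $\phi$ is exceptional.*

Lemma 7(a) makes the hypothesis easy to check. The logistic map $ax(1-x)$, $a\ne0$, is conjugate to $x^2+a/2-a^2/4$, so it is exceptional only for $a\in\{-2,2,4\}$.

For an example in $n\ge4$ variables, take the network of squaring units $\phi(x)_i=((Ax-b)_i)^2$ with $A$ invertible. Suppose that the $i$th row of $(A^{-1}\mid A^{-1}b)$ has no zero entry. The hyperplane at infinity and the $n$ coordinate hyperplanes are images of critical hyperplanes. The image of $\{x_i=0\}$ has degree $2^{n-1}$, because its preimage under coordinatewise squaring consists of $2^n$ distinct hyperplanes. Since $1+n+2^{n-1}>2n+2$, the map is non-exceptional.

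We turn to approximation. With $\sin$ and $\arcsin$, a network of fixed size approximates every continuous function (Yarotsky, 2021), so a restriction is needed. Call a finite set of real activation functions *tame* if they are analytic outside finite sets and definable in one o-minimal expansion of the real exponential field (see van den Dries, 1998). The sigmoid, Gaussian, rectifier, and threshold functions form a tame set. In a real network, a product unit returns a product of powers of absolute values, with a sign determined by the signs of its inputs.

**Corollary 6.** *Let $\phi$ be real and non-exceptional, and let $U\subset\mathbb R^n$ be a bounded open box free of poles of $\phi^l$. Suppose that for every $\varepsilon>0$ some real network of size $k$ and type $(q,\Delta)$, with activation functions from a fixed tame set, is correct for $\phi^l$ up to error $\varepsilon$ throughout $U$ within time $t$. Then (2) holds.*

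*Proof.* Take networks with errors tending to 0. There are finitely many assignments of unit kinds and sign rules, so we may assume that the networks share one. Selecting at each input the first admissible output nodes gives maps $F_j\to\phi^l$ in one definable family. By uniform cell decomposition, there are connected open sets $U_j\subset U$, of measure bounded away from 0, on which $F_j$ is analytic and locally given by a chain of length $2kt+n$.

If functions $f_j$ from a definable family tend to 0 in measure, then so do their partial derivatives. Indeed, on a line parallel to the $i$th axis, the set where $|f_j|\le\varepsilon$ and $|\partial_if_j|>\delta$ consists of boundedly many points and intervals of length at most $2\varepsilon/\delta$. Passing to a subsequence, we therefore have $\kappa F_j\to\kappa\phi^l$ almost everywhere, and $JF_j\not\equiv0$ on $U_j$.

Take $r$ and $D$ from Lemma 3. The polynomials of degree at most $D$ vanishing on $\kappa F_j|_{U_j}$ form a subspace of codimension at most $D^{3r/4}$. Along a further subsequence these subspaces converge. Their limit vanishes on $\kappa\phi^l$ almost everywhere in $\limsup U_j$. This set has positive measure, so the vanishing is identical. Thus $\beta(\phi^l;r,D)\le D^{3r/4}$, and we conclude as in Theorem 4. □

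## 4 Independence of the Derivatives of Iterates

The idea behind Proposition 1 is as follows. If $\beta$ is small, the relations satisfied by $\kappa\phi^l$ define a variety of small dimension and moderate degree. They descend to relations of the same size for all earlier iterates. We then show that pulling back by an iterate of $\phi$ greatly increases the degree of every variety of small dimension. This can happen only a limited number of times.

The descent is modeled on the Cartier operators used for Mahler equations, and the use of Bézout's inequality follows the zero estimates of Philippon (1986).

### 4.1 Ramification

*Hypersurface* means irreducible hypersurface of $\mathbb P^n$. Let $e(Y)$ be the ramification index of $\phi$ along $Y$. We call $Y$ *critical* if $e(Y)>1$, and *postcritical* if it is the image of a critical hypersurface under some $\phi^j$ with $j\ge1$.

For an iterate $F$ of degree $N$, let $Y'$ range over the components of $F^{-1}(Y)$, with ramification indices $e_F(Y')$. Then $\sum e_F(Y')\deg Y'=N\deg Y$. Put
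$$\theta(Y)=\frac{\sum\deg Y'}{N\deg Y}\in(0,1].$$
The ramification divisor of $F$ has degree $(n+1)(N-1)$, so
$$\sum_Y(1-\theta(Y))\deg Y\le n+1. \tag{3}$$

**Lemma 7.** *(a) If $\phi$ is exceptional, its postcritical hypersurfaces have total degree at most $2n+2$. If moreover $n=1$, then $\phi$ is a finite quotient of an affine map of a cylinder or torus, that is, a power, Chebyshev, or Lattès map.*

*(b) If $\phi$ is non-exceptional, there are a hypersurface $Y_0$, integers $e_1\ne e_2$, and $c_0>0$ with the following property. For all large $m$ and $i=1,2$, the components of $\phi^{-m}(Y_0)$ along which $\phi^m$ has index $e_i$ have total degree at least $c_0d^m$.*

*Proof.* The *backward orbit* of $Y$ is the set of components of all $\phi^{-j}(Y)$, $j\ge0$. It contains only finitely many postcritical hypersurfaces, since the forward orbit of a critical one either meets $Y$ finitely often or is finite. Note also that a finite set of hypersurfaces closed under preimages is permuted by $\phi$, because distinct members have disjoint nonempty sets of preimages.

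(a) Let $\psi$ be the form associated with (1), and put $u(Y)=1+\operatorname{ord}_Y(\psi)/\nu$. Then $u(Y)=1$ for all but finitely many $Y$, and $\sum(1-u(Y))\deg Y=n+1$. Invariance of the divisor of $\psi$ means that
$$u(Y)=e(Y)\,u(\phi(Y)). \tag{4}$$
If the backward orbit of $Y$ is infinite, it contains a member with $u=1$. Then $1/u(Y)$ is a positive integer, equal to 1 unless $Y$ is postcritical. If the backward orbit is finite, then $(\phi^j)^*Y=d^jY$ for some $j\ge1$, and so $u(Y)=0$.

Thus $0\le u\le1$ everywhere, and $u\le1/2$ on postcritical hypersurfaces. This gives the degree bound. For $n=1$, Theorem 4.1 of Milnor (2006) characterizes the finite quotients of affine maps by the existence of such an integer-valued function $1/u$ on the points with infinite backward orbit.

(b) Suppose that $\phi^{j_1}(Y_1)=\phi^{j_2}(Y_2)=Y_0$, where neither $Y_i$ is postcritical and the indices $e_i$ of $\phi^{j_i}$ along $Y_i$ differ. The divisor $(\phi^{m-j_i})^*Y_i$ is reduced and has degree $d^{m-j_i}\deg Y_i$, which gives the claim.

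Suppose that no such pair exists. Let $1/u(Y)$ be the common index of the iterates that map non-postcritical hypersurfaces onto $Y$, and let $u(Y)=0$ if there are none. If $u(Y)\ne1$, then $\limsup_{m\to\infty}\theta(Y)\le1/2$ for $F=\phi^m$, by the first observation. By (3), there are only finitely many such $Y$. Those with $u(Y)=0$ are closed under preimages, so $\phi$ permutes them. Hence (4) holds for all $Y$.

For $E=\sum(1-u(Y))Y$, equation (4) says that $\phi^*E-E$ is the ramification divisor. Therefore $\deg E=n+1$, and for suitable $\nu$ the divisor $-\nu E$ is that of a form $\psi=R\,(dx_1\wedge\dots\wedge dx_n)^\nu$. The form $\phi^*\psi$ has the same divisor, so $\phi$ is exceptional. □

### 4.2 Descent of Relations

Let $G$ be the group of $(r+1)$-jets of local biholomorphisms of $(\mathbb C^n,0)$. It acts on $\mathbb C^M$ from the right by
$$s\cdot g=s\circ g+\log\big(Jg(\zeta)/Jg(0)\big),$$
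truncated at order $r$. With $F_x(\zeta)=F(x+\zeta)-F(x)$, the chain rule gives
$$\kappa(H\circ F)(x)=\kappa H(F(x))\cdot F_x. \tag{5}$$

Give $s_\alpha$ the *weight* $|\alpha|$, and let $\mathcal P_W\subset\mathbb C[s]$ be the space of polynomials of weight at most $W$. A linear $g$ preserves the grading by weight. A $g$ tangent to the identity changes a monomial only by terms of smaller weight.

Put $C_0=4n+4$. For an endomorphism $F$ of degree $N\ge1$, there is a polynomial $B\ne0$ of degree at most $C_0N$ such that for all $P\in\mathcal P_W$,
$$B^W P(s\cdot F_x^{\pm1})\ \text{ is a polynomial of degree at most } C_0NW \text{ in } x. \tag{6}$$

To see this, write $F_x=A\circ g$, where $A=DF(x)=\tilde A/p_0^2$ and $p_0$ is the denominator of $F$. Put $B_0=p_0^2\det\tilde A$. The entries of $B_0A^{\pm1}$ are polynomials of degree at most $(2n+2)N$. The coefficients of order $i\ge2$ of $g$, multiplied by $B_0^{i-1}$, are polynomials of degree at most $(2n+2)N(i-1)$. Assign these coefficients the degree $i-1$. Conjugation by scalar maps shows that the coefficients of $(s\cdot g^{\pm1})_\alpha$ have degree at most $|\alpha|$ in them. The coefficients of $(s\cdot A^{\pm1})_\alpha$ have degree $|\alpha|$ in the entries of $A^{\pm1}$. So $B=B_0^2$ satisfies (6).

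Let $K=\mathbb C(x)$. For $P\in K[s]$ define
$$F^*P=P(F(x),\,s\cdot F_x^{-1}).$$
For an ideal $I$, let $F^*I$ be the ideal generated by the $F^*P$ with $P\in I$. This operation respects composition of maps.

It consists of a finite separable extension of scalars followed by an automorphism of $K[s]$. Consequently it preserves $\dim I$, the Krull dimension of $K[s]/I$. If $\mathfrak p$ is prime, then $F^*\mathfrak p$ is radical and equidimensional. The set of minimal primes of $F^*I$ is the disjoint union of those of the $F^*\mathfrak p$, where $\mathfrak p$ is minimal over $I$.

Fix $D_1\ge r$. Let $I_j\subset K[s]$ be generated by the polynomials $P\in\mathbb C[x,s]$ of weight at most $D_1$ and degree at most $2C_0D_1$ in $x$ that satisfy $P(x,\kappa\phi^j(x))=0$. Each $I_j$ is a proper ideal.

**Lemma 8.** *$I_j\subset\phi^*I_{j-1}$ for all $j\ge1$.*

*Proof.* The homogenized $p_0,\dots,p_n$ form a homogeneous system of parameters. So the polynomial ring in $n+1$ variables is free over $\mathbb C[p_0,\dots,p_n]$, with a homogeneous basis. Take the basis elements whose degree is a multiple of $d$, and divide each by the matching power of $p_0$. We obtain functions $b_i\in K$ that are linearly independent over the subfield $\mathbb C(\phi)$. For every $E$, each polynomial of degree at most $dE$ has the form $p_0^E\sum b_i\,(Q_i\circ\phi)$ with $\deg Q_i\le E$.

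Let $P$ be one of the generators of $I_j$, and let $E=2C_0D_1$. By (6), the polynomial $B^{D_1}P(x,s\cdot\phi_x)$ has degree at most $E+C_0dD_1\le dE$ in $x$. Hence
$$B^{D_1}P(x,s\cdot\phi_x)=p_0^E\sum_i b_i\,P_i(\phi(x),s),$$
where the $P_i$ obey the same bounds as $P$.

Substitute $s=\kappa\phi^{j-1}(\phi(x))$. The left side vanishes by (5), so the independence of the $b_i$ gives $P_i\in I_{j-1}$. Substituting $s\cdot\phi_x^{-1}$ for $s$ instead shows that $P$ is a $K$-linear combination of the $\phi^*P_i$. □

### 4.3 A Degree for Ideals

The *height* $h(v)$ of a nonzero vector over $K$ is the largest degree in a proportional vector of coprime polynomials. To compute it in one variable, put $x=a+\tau a'$ with vectors of indeterminates $a,a'$, and let $\mathbb F=\mathbb C(a,a')$. The field $\mathbb F(\tau)=K(a',\tau)$ is purely transcendental over $K$, so extension of ideals preserves primality, intersections, and dimension. By Gauss's lemma, $h(v)$ is also the height of $v$ with respect to $\tau$.

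Let $\mathcal R_W\subset\mathbb F[\tau,s]$ consist of the polynomials whose weight and degree in $\tau$ are both at most $W$. For a proper ideal $I\subset K[s]$, let $H_I(W)$ be the $\mathbb F$-dimension of the image of $\mathcal R_W$ modulo the extension of $I$ to $\mathbb F(\tau)[s]$.

The graded algebra $\bigoplus_W\mathcal R_W$ is finitely generated. Hence $H_I$ is eventually a quasi-polynomial of degree $\dim I+1$. Since it is nondecreasing, its leading coefficient is constant. We define $\deg I>0$ by
$$H_I(W)\sim\deg I\cdot W^{\dim I+1}/(\dim I+1)!\,.$$
For an integer $\Lambda\ge r$, put
$$\Psi(I)=\sum_{\mathfrak p\text{ minimal over }I}\deg\mathfrak p\cdot\Lambda^{\dim\mathfrak p}.$$

If $\mathfrak a$ is an intersection of distinct primes $\mathfrak p_i$ of equal dimension, then $\deg\mathfrak a=\sum\deg\mathfrak p_i$. Indeed, multiplication by polynomials lying in all but one of the $\mathfrak p_i$ gives
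$$\sum H_{\mathfrak p_i}(W-W_0)\le H_{\mathfrak a}(W)\le\sum H_{\mathfrak p_i}(W)$$
for a constant $W_0$.

**Lemma 9.** *If $I\subset I'$ are proper ideals and $I'$ is generated by elements of $\mathbb C[x,s]\cap\mathcal R_\Lambda$, then $\Psi(I')\le\Psi(I)$.*

*Proof.* Adjoin the generators one at a time. It suffices to consider a prime $\mathfrak p$ and a generator $P\notin\mathfrak p$ such that the radical $\mathfrak a$ of $\mathfrak p+(P)$ is proper. All minimal primes of $\mathfrak a$ have dimension $\dim\mathfrak p-1$. Multiplication by $P$ is injective modulo $\mathfrak p$, so
$$H_{\mathfrak a}(W)\le H_{\mathfrak p}(W)-H_{\mathfrak p}(W-\Lambda).$$
Summing over $W=\Lambda,2\Lambda,\dots$ gives $\deg\mathfrak a\le\Lambda\deg\mathfrak p$, as required. □

There are about $r^n$ variables $s_\alpha$, so Bézout's inequality in the whole space is too weak for our purpose. The next lemma replaces it. Its interpolation step is a simple case of results of Chardin and Philippon (1999).

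**Lemma 10.** *Let $D\ge(r+1)^{2n+2}$ and $\beta=\beta(\phi^l;r,D)\le D^{3r/4}$. Let $I_*\subset\mathbb C[s]$ be generated by the polynomials of degree at most $D$ that vanish on $\kappa\phi^l$. Then $\dim I_*<r$ and $\Psi(I_*K[s])\le r^2\beta^2\Lambda^r$.*

*Proof.* If $\dim I_*\ge r$, then $r$ of the variables are algebraically independent modulo $I_*$. This gives $\beta\ge\binom{D+r}{r}>(D/r)^r\ge D^{3r/4}$, a contradiction.

Consider the standard monomials of $I_*$ for an order refining the ordinary degree. They are closed under division, and $\beta$ of them have degree at most $D$. The hypotheses imply $M\log\beta<D$. By counting squarefree divisors, a standard monomial therefore involves at most $\log\beta$ variables.

Divide the exponents of a standard monomial of degree at most $MD$ by $M$, with remainder. This writes it as $\mu_1^M\mu_2$, where $\mu_1$ and $\mu_2$ are standard, $\deg\mu_1\le D$, and $\deg\mu_2\le M\log\beta<D$. So the polynomials of degree at most $MD$ span at most $\beta^2$ dimensions modulo $I_*$.

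Cut the zero set of $I_*$ by $j$ general affine hyperplanes, and let $X$ be the set of isolated points of the result. The total ordinary degree of the $j$-dimensional components is at most $|X|$. Choose general linear combinations $f_1,\dots,f_M$ of the equations, so that each point of $X$ is an isolated common zero. Write
$$f_i(s')-f_i(s)=\sum_\alpha a_{i\alpha}(s,s')(s'_\alpha-s_\alpha),\qquad \deg a_{i\alpha}<D.$$
For $p\in X$, define by a local residue
$$g_p(s)=\operatorname{Res}_{s'=p}\frac{\det(a_{i\alpha}(s,s'))\,ds'}{f_1(s')\cdots f_M(s')}.$$

This polynomial has degree at most $MD$. The transformation law for residues gives $g_p(p)=1$ (Griffiths and Harris, 1978, Section 5.1). For $p'\in X\setminus\{p\}$, Cramer's rule puts $\det(a_{i\alpha}(p',s'))$ in the local ideal $(f_1,\dots,f_M)$ at $p$, so $g_p(p')=0$. Thus the $g_p$ are independent modulo $I_*$, and $|X|\le\beta^2$.

Finally, a prime of $\mathbb C[s]$ of dimension $j$ and ordinary degree $\delta$ extends to a prime $\mathfrak p$ with $H_{\mathfrak p}(W)\le(W+1)(\delta+o(1))W^j/j!$. Hence $\deg\mathfrak p\le(j+1)\delta$. Summing over $j<r$ proves the lemma. □

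### 4.4 Growth under Pullback

For each hypersurface $Y$, fix rational functions $z_1,\dots,z_n$ that are local coordinates at its general points, with $Y=\{z_1=0\}$. Let $F$ be an iterate of degree $N$. At every preimage of a general point of $Y$ there are local coordinates $(\xi,z_2,\dots,z_n)$ in which $F$ is given by $z_1=\xi^e$, where $e$ is the ramification index.

For a nonzero rational covariant tensor field $T$, let $T_i$ be its part with exactly $i$ factors $dz_1$, and put
$$o_Y(T)=\min_i\big(\operatorname{ord}_YT_i+(1-\theta(Y))\,i\big).$$
For a tuple of tensor fields, take the minimum over its members.

The following lemma uses orbifold cotangent bundles in the manner of Campana and Păun (2019). We need one fact about vector bundles on smooth complex projective curves: the maximal slope of a subbundle of $\mathcal E^{\otimes\omega}$ is $\omega$ times that of $\mathcal E$. This follows from the semistability of tensor products of semistable bundles (Lazarsfeld, 2004, Section 6.4).

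**Lemma 11.** *$\sum_Y o_Y(T)\deg Y\le0$.*

*Proof.* It suffices to treat one tensor field, of rank $\omega$. Let $L$ be a general line and $\Omega$ the cotangent bundle of $\mathbb P^n$. For $y\in L$, put $\theta_y=\theta(Y)$ if $y$ lies on a branch hypersurface $Y$ of $F$, and $\theta_y=1$ otherwise.

Choose a Galois cover $\tilde L\to L$ whose ramification indices clear the denominators of the $\theta_y$. Modify the pullback of $\Omega|_L$ to the Galois-invariant bundle $\mathcal E$ with local frames
$$z_1^{\theta_y-1}dz_1,\ dz_2,\ \dots,\ dz_n.$$
As a rational section of $\mathcal E^{\otimes\omega}$, the field $T$ has a divisor of degree $\deg(\tilde L/L)\sum o_Y(T)\deg Y$.

Suppose that this number is positive. Then the maximal destabilizing subbundle of $\mathcal E$ has positive degree. Being unique, it is Galois invariant, so generically it comes from a subbundle of $\Omega|_L$, of rank $j\ge1$ say. Let $\eta$ be a nonzero rational section of the determinant of that subbundle. At $y$ write $\eta=\eta_0+dz_1\wedge\eta_1$, with $\eta_0,\eta_1$ free of $dz_1$, and put
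$$f_y(\theta)=\min(\operatorname{ord}_y\eta_0,\ \operatorname{ord}_y\eta_1+1-\theta).$$
Positivity of the degree says that $\sum_yf_y(\theta_y)>0$. Because orders are integers, $f_y$ is affine on $[0,1]$.

Pull $\eta$ back to a rational section of $\bigwedge^j\Omega$ on the smooth curve $F^{-1}(L)$. At a point of index $e$ over $y$ it has order $ef_y(1/e)$. The indices over $y$ sum to $N^n$. There are $N^n\theta_y$ points over $y$, since $Y'\to Y$ has degree $N^{n-1}\deg Y'/\deg Y$. As $f_y$ is affine, the orders over $y$ sum to $N^nf_y(\theta_y)$.

So $\bigwedge^j\Omega$ has a line subbundle of positive degree on some curve. This is impossible, because the Euler sequence embeds $\bigwedge^j\Omega$ in a sum of copies of $\mathcal O(-j)$. □

Let $G_1\subset G$ consist of the maps $(g(\zeta_1),\zeta_2,\dots,\zeta_n)$. This group is connected of dimension $r+1$. It contains the elements
$$\delta_c:\ \zeta_1\mapsto c\zeta_1,\qquad\gamma_e:\ \zeta_1\mapsto(1+\zeta_1)^e-1\quad(e>0),$$
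and $\gamma_e\gamma_{e'}=\gamma_{ee'}$. In a rational representation of $G_1$, a vector has *normal weight* $i$ if each $\delta_c$ multiplies it by $c^i$. The next argument is analogous to the use of chains of curves by Nadel (1991).

**Lemma 12.** *Let $e_1\ne e_2$, and let $\lambda\ge0$ be an integer. If the normal weights occurring in $w\gamma_{e_1}$ and in $w\gamma_{e_2}$ lie in $[i_0,i_0+\lambda]$, then for every $g\in G_1$ those occurring in $wg$ are at most $i_0+(r+1)^2\lambda$.*

*Proof.* Put $w_1=w\gamma_{e_1}$ and $e=e_2/e_1$. Consider the one-dimensional tori $T_1=\{\delta_c\}$ and $T_2=\gamma_eT_1\gamma_e^{-1}$. Their infinitesimal generators are
$$X_1=\zeta_1\partial_1,\qquad X_2=e\big((1+\zeta_1)-(1+\zeta_1)^{1-1/e}\big)\partial_1 .$$
Since $1-1/e$ is not a nonnegative integer, $X_2$ involves every basis vector $\zeta_1^{i+1}\partial_1$, $0\le i\le r$, of the Lie algebra. These vectors have distinct eigenvalues under $\operatorname{ad}X_1$. So $T_1$ and $T_2$ generate a Zariski dense subgroup of $G_1$.

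The closure of a product of copies of $T_1$ and $T_2$ is irreducible. Unless it equals $G_1$, a suitable further factor increases its dimension. Hence the products of $r+1$ elements of $T_1\cup T_2$ are dense.

Let $\mathcal U_j$ be the span of the products of at most $j$ operators from the Lie algebra. It is invariant under conjugation by $G_1$. The vector $w_1$ has at most $\lambda+1$ eigencomponents for each $X_i$. By Lagrange interpolation, $w_1g\in w_1\mathcal U_\lambda$ for $g\in T_1\cup T_2$. It follows that
$$w_1\mathcal U_jg=w_1g\,\mathcal U_j\subset w_1\mathcal U_{j+\lambda}$$
for such $g$. By density, $w_1G_1\subset w_1\mathcal U_{(r+1)\lambda}$. Each operator from the Lie algebra raises normal weights by at most $r$, and $\lambda+r(r+1)\lambda\le(r+1)^2\lambda$. □

**Lemma 13.** *Let $\phi$ be non-exceptional. There is a constant $C_1$, depending only on $\phi$, such that*
$$\Psi(F^*I)\ge\sqrt N\,\Psi(I)$$
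*for every iterate $F$ of degree $N\ge C_1(r+1)^{2n+4}$ and every proper ideal $I\subset K[s]$ with $\dim I<r$.*

*Proof.* By the description of the minimal primes of $F^*I$ and the additivity of the degree, it suffices to prove $H_{F^*I}(W)\ge\sqrt N\,H_I(W)$ for all large $W$.

*Step 1: reduction to heights.* Let $I_W=I\cap(K\otimes\mathcal P_W)$ have codimension $\rho$. Let $v\in K\otimes\bigwedge^\rho\mathcal P_W^*$ be the Plücker vector of its annihilator. The coordinates of $v$ are indexed by sets of $\rho$ monomials, and a coordinate is nonzero exactly when its set is a basis modulo $I_W$.

The group $G$ acts on functionals by $(\ell g)(P)=\ell(P(s\cdot g))$. The ideal $F^*I$ has the same $\rho$, and its Plücker vector is
$$v'=(v\circ F)F_x.$$

A Gröbner basis for an order refining the weight shows that $I_W$ is spanned by polynomials whose degrees in $\tau$ are bounded independently of $W$. Take a minimal polynomial basis over $\mathbb F[\tau]$ (Forney, 1975). Its degrees $d_i$ obey the same bound and sum to $h(v)$. For large $W$, the elements of degree at most $W$ in $\tau$ form a space of dimension $\sum(W+1-d_i)$. Therefore
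$$H_I(W)=(W+1)\rho+h(v),\qquad H_{F^*I}(W)=(W+1)\rho+h(v'). \tag{7}$$
Since $F$ is finite, $h(v\circ F)=Nh(v)$. Applying (6) to $v\circ F=v'F_x^{-1}$ yields
$$h(v)\le h(v')/N+C_0\rho W. \tag{8}$$

It remains to show that $h(v')$ is large compared with $\rho W$. The rule $v\mapsto(v\circ F)F_x$, applied to changes of coordinates, makes $v$ and $v'$ rational sections of a vector bundle on $\mathbb P^n$. The sum $\sum\operatorname{ord}_{Y'}(v')\deg Y'$ does not change when $v'$ is multiplied by a rational function. If $v'$ is scaled to have coprime polynomial entries, only the hyperplane at infinity contributes. There, (6) for a projective linear change of coordinates bounds the pole order by $h(v')+C_0\rho W$. Thus
$$h(v')\ge-\sum_{Y'}\operatorname{ord}_{Y'}(v')\deg Y'-C_0\rho W. \tag{9}$$

*Step 2: the least weight.* Give each coordinate of $v$ the sum of the weights of its monomials. Let $\omega$ be the least weight occurring in $v$, and let $T$ be the component of that weight. Elements of $G$ tangent to the identity add only components of greater weight. Hence $\omega$ is independent of the local coordinates, and $T$ transforms by a polynomial representation of $GL_n$ of degree $\omega$. So $T$ can be viewed as a tuple of covariant tensor fields of rank $\omega$.

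Let $\Sigma\ge\omega$ be the total weight of the $\rho$ standard monomials of $I$ of weight at most $W$. For a fixed variable $s_\alpha$, these monomials split into runs $\mu,\mu s_\alpha,\dots,\mu s_\alpha^p$ with $s_\alpha\nmid\mu$. Reversing each run shows that the weight contributed by $s_\alpha$ is at most $\rho W-\Sigma$. Summing over the variables gives $\Sigma\le M(\rho W-\Sigma)$, and so
$$\omega\le\rho W-\rho W/(r+1)^n. \tag{10}$$

*Step 3: the orders above one hypersurface.* Fix $Y$ and write $\theta=\theta(Y)$. Express $v$ in the coordinates chosen for $Y$, and give $z_2,\dots,z_n$ general fixed values. Then $v$ is a Laurent series in $z=z_1$.

The variable $s_\alpha$ has normal weight $\alpha_1$. Call $|\alpha|-\alpha_1$ its *tangential weight*. The group $G_1$ preserves tangential weights.

Let $a_j$ be the order of the component of tangential weight $j$ of $\tilde v(z)=v(z)\delta_z$. Let $j$ be the least index minimizing $a_j+\theta j$, and let $w$ be the leading coefficient of that component. The part $T_i$ has tangential weight $\omega-i$, so $\operatorname{ord}_YT_i+i\ge a_{\omega-i}$. By the choice of $j$,
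$$o_Y(T)\ge a_j+\theta(j-\omega). \tag{11}$$

The jet of $\xi\mapsto\xi^e$ at $\xi$ is $\delta_{\xi^e}\gamma_e\delta_\xi^{-1}$. Hence, along a component $Y'$ of index $e$ above $Y$,
$$v'(\xi)=\tilde v(\xi^e)\,\gamma_e\,\delta_\xi^{-1}.$$
Let $\omega+\lambda_e$ be the greatest weight occurring in $w\gamma_e$, so that $\lambda_e\ge0$. The corresponding component has normal weight $\omega+\lambda_e-j$. Therefore
$$\operatorname{ord}_{Y'}(v')\le ea_j+(j-\omega)-\lambda_e .$$
Multiply by $\deg Y'$, sum over the components above $Y$, and use (11):
$$\sum_{F(Y')=Y}\operatorname{ord}_{Y'}(v')\deg Y'\le N\,o_Y(T)\deg Y-\sum_{F(Y')=Y}\lambda_{e_F(Y')}\deg Y'.$$

Now sum over $Y$. By Lemma 11, the first terms on the right have a nonpositive sum. Of the other terms keep only those above the hypersurface $Y_0$ of Lemma 7(b). With $\lambda=\max(\lambda_{e_1},\lambda_{e_2})$ taken at $Y_0$, inequality (9) gives
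$$h(v')\ge c_0N\lambda-C_0\rho W. \tag{12}$$

*Step 4: a lower bound on $\lambda$.* Work at $Y_0$, and call $s_{(i,0,\dots,0)}$, $1\le i\le r$, the *axis variables*. The change to the coordinates $z_1,\dots,z_n$ is an automorphism of $K[s]$. Since $\dim I<r$, the transformed ideal contains a nonzero polynomial $P$ in the axis variables alone. Its weight $D_0$ does not depend on $W$.

For $\theta'$ slightly larger than $\theta$, the vector $w$ is a limit, as $z\downarrow0$, of scalar multiples of
$$v(z)\operatorname{diag}(z,z^{\theta'},\dots,z^{\theta'}).$$
So $w$ is decomposable, and the subspace of $\mathcal P_W$ that it annihilates is the limit of the corresponding subspaces. Transform $P$ in the same way, normalize it, and pass to a limit. We find that $w$ annihilates $\bar P\,\mathcal P_{W-D_0}$, where $\bar P\ne0$ is a polynomial in the axis variables of weight at most $D_0$.

The axis part of $0\cdot g$ is $\log(g'(\zeta_1)/g'(0))$, which takes every value as $g$ ranges over $G_1$. Choose $g\in G_1$ such that $Q(s)=\bar P(s\cdot g^{-1})$ has a nonzero constant term. The vector $wg$ annihilates $Q\,\mathcal P_{W-D_0}$. Modulo this space, every monomial of weight at most $W-D_0$ is a combination of monomials of greater weight. Hence the quotient of $\mathcal P_W$ defined by $wg$ has a basis of monomials of weight greater than $W-D_0$. So a weight of at least $\rho(W-D_0)$ occurs in $wg$.

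As $w$ has a single tangential weight, Lemma 12 gives $\rho(W-D_0)\le\omega+(r+1)^2\lambda$. By (10), for large $W$,
$$\lambda\ge\frac{\rho W}{2(r+1)^{n+2}} .$$

If $C_1$ is large enough, then $N\ge4$ and (12) gives $h(v')\ge2(C_0+2)\sqrt N\rho W$. By (7) and (8),
$$H_I(W)\le h(v')/N+(C_0+2)\rho W\le h(v')/\sqrt N\le H_{F^*I}(W)/\sqrt N.\qquad\square$$

### 4.5 Proof of Proposition 1

Let $m\ge1$ be least with $d^m\ge C_1(r+1)^{2n+4}$. Then $m=O(\log D)$, so we may assume $l\ge m$. Put $D_1=rD$ and $\Lambda=3C_0d^{2m}D_1$.

The generators of $I_*$ have weight at most $D_1$, so $I_*K[s]\subset I_l$. By Lemmas 8 and 10, all of $I_0,\dots,I_l$ have dimension less than $r$.

Let $m\le m'<2m$ and $m'\le j\le l$. By Lemma 8, $I_j\subset(\phi^{m'})^*I_{j-m'}$. By (6), the latter ideal is generated by polynomials of weight at most $D_1$ and degree at most $3C_0d^{m'}D_1\le\Lambda$ in $x$. Lemmas 9 and 13 give
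$$\Psi(I_j)\ge\Psi\big((\phi^{m'})^*I_{j-m'}\big)\ge d^{m'/2}\,\Psi(I_{j-m'}).$$

Since $\kappa\phi^0=0$, the ideal $I_0$ is contained in the ideal generated by the $s_\alpha$. That ideal has $\Psi=1$, so $\Psi(I_0)\ge1$ by Lemma 9. Write $l$ as a sum of integers in $[m,2m)$. Using Lemmas 9 and 10 once more, we obtain
$$d^{l/2}\le\Psi(I_l)\le\Psi(I_*K[s])\le r^2D^{3r/2}\Lambda^r .$$
Since $\log\Lambda=O(\log D)$, it follows that $l=O(r\log D)$. □

## 5 Conclusions and Open Questions

For a non-exceptional endomorphism in any dimension, step-by-step simulation is optimal up to a logarithmic factor among recurrent networks of bounded size and type. The obstruction comes from uneven ramification of the complexified map. It does not depend on real oscillation, and so it persists for periodic activation functions and complex weights.

Several questions remain open. Corollary 5 shows that the logarithm is necessary when units of degree $l$ are allowed, but we do not know whether it is necessary for a fixed set of units. We have proved that exceptional maps can be iterated in constant time only for $n=1$. Theorem 4 says nothing about exceptional maps on restricted real networks, which is the case studied by Schmitt (2002). Corollary 6 gives no explicit value for the error below which approximation becomes slow. Finally, the descent in Lemma 8 requires a finite map of degree at least two, so invertible systems such as the Hénon map call for a different argument.
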